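# On a Universal Product Law for the Complexity of Linearly Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of products with $A$ and $A^{\mathrm T}$ needed to solve a problem with constraints $Ax=0$, as a function of the condition number $\kappa$ of $A$. For smooth strongly convex, convex and non-convex minimization, tailored hard instances show that this number grows linearly in $\kappa$. We prove that it does so for every problem defined in terms of the feasible subspace, provided that auxiliary variables are allowed. If $\mathcal M_\kappa$ is the deterministic complexity at condition number $\kappa$, then $\mathcal M_\kappa=\Theta(\kappa\,\mathcal M_2)$, with universal constants and no logarithmic factor. The objective, its oracle and the correctness criterion are arbitrary. The proof answers $T$ adaptive products with an ill-conditioned matrix exactly, using $O(T/\kappa)$ products with a well-conditioned one. For randomized algorithms with products of relative error $\delta$, we give a simulation by $O(T\log(1/\delta)/\kappa)$ projections. As a consequence, $k$ strongly convex problems with condition number $\kappa_f$ and a common constraint matrix require $\Omega(k\kappa\sqrt{\kappa_f}\log(1/\epsilon))$ products from any deterministic algorithm, so the cost of the constraints cannot be shared among them.

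## 1 Introduction

This paper concerns problems of the form
$$\min_x\ f(x)\quad\text{s.t.}\quad Ax=0,\tag{1}$$
where $A$ is accessed only through products with $A$ and $A^{\mathrm T}$, and its nonzero singular values lie in $[1/\kappa,1]$. Nothing is assumed about $f$. In particular, a composite objective $f(x)+h(Gx-b)$ fits (1) after introducing $y=Gx$. An affine constraint $Gx=b$ fits it after writing $Gx=tb$ and moving the condition $t=1$ into $f$.

Our starting point is the work of Zhu, Chen, Zhang and Wen [19]. For smooth strongly convex, convex and non-convex $f$, they show that first-order linear span algorithms have complexities
$$\kappa\sqrt{\kappa_f}\log(1/\epsilon),\qquad \kappa\sqrt{L_f}\,D/\sqrt\epsilon,\qquad \kappa L_f\Delta/\epsilon^2,$$
up to logarithmic factors. Here $L_f$ and $\kappa_f$ are the smoothness constant and the condition number of $f$, and $D$ and $\Delta$ are the initial distance and the initial gap. Each expression is $\kappa$ times the complexity of the well-conditioned problem. The same factor appears in decentralized optimization [13, 16] and in other constrained classes [7, 12, 18].

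The usual proof of such a bound splits a chain-like function between distant parts of a path graph [1, 13], so that every new coordinate has to cross the path. This requires a suitable function for each new class. It also bounds only the number of sequential rounds, since it remains valid when many products are computed in parallel. It therefore cannot tell whether an algorithm saves products by batching or overlapping its linear algebra. Block Krylov methods, subspace recycling and single-loop methods are all designed to achieve such savings.

This leads to the following question. Is there any linearly constrained problem on which one can do substantially better than paying the factor $\kappa$ at every step of a method for well-conditioned constraints? We show that, in the worst case, there is none.

**Contribution.** Table 1 collects the bounds.

- We answer any $T$ adaptive products with a matrix of condition number $O(\kappa)$ exactly, using $O(T/\kappa)$ products with a well-conditioned matrix that describes the same feasible set (Theorem 1).
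- We deduce that $\mathcal M_\kappa=\Theta(\kappa\mathcal M_2)$ for every task in the sense of Section 2.2 (Theorem 2). Calls to all other oracles are unchanged by the reduction, so trade-offs between gradients and products are preserved.
- We extend the lower bound to randomized algorithms with inexact products, at the loss of one logarithmic factor (Theorem 3).
- We derive lower bounds that counting sequential rounds cannot give, including a tight direct sum theorem for strongly convex problems (Section 5).

| Problem | Algorithms | Upper bound | Lower bound |
|---|---|---|---|
| Any task | deterministic | $3\kappa\mathcal M_2$ | $\kappa\mathcal M_2/6912$ |
| Any task | randomized, error $\delta$ | | $\Omega(\kappa\mathcal Q/\log(1/\delta))$ |
| $k$ strongly convex problems | deterministic | $O(k\kappa\sqrt{\kappa_f}\log(1/\epsilon))$ as $\epsilon\to0$ [12] | $\Omega(k\kappa\sqrt{\kappa_f}\log(1/\epsilon))$ |
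| Estimating $\dim\ker A$ | randomized, error $\delta$ | $\tilde O(\kappa/\epsilon)$ exact products, via [8] | $\Omega(\kappa/(\epsilon\log(1/\delta)))$ |

*Table 1. Numbers of products. The lower bounds are proved in this paper. $\mathcal Q$ is the randomized complexity of the task given exact projections onto the feasible subspace.*

**Related works.** Three lines of work are close to ours. The first is Chebyshev preconditioning, used in [13, 16, 12] to obtain optimal methods for particular classes. It gives the upper half of Theorem 2, for which we claim no novelty. Our result is that this reduction is always optimal.

The second is the matrix-vector complexity of specific problems. Resisting oracles for matrices go back to Nemirovsky [9] and were applied to constrained optimization by Ouyang and Xu [10]. Chewi et al. [4] reduce adaptive algorithms to block Krylov methods, which preserves the number of rounds but not the number of products. Dereziński, Epperly and Meyer [5] and Shamir [14] prove randomized lower bounds for a single linear system. These hold for exact products, which our Theorem 3 does not cover. The closest direct sum result that we know is that of Simchowitz, El Alaoui and Recht [15] for several leading eigenvectors, which also uses a determinant argument.

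The third is composition in query complexity, where deterministic decision tree depth is multiplicative (see [17]). Theorem 2 is an analogue for matrix-vector products, and we are not aware of an earlier one. Its proof borrows the online principal component rule of Boutsidis, Garber, Karnin and Liberty [2]. Our matrices $R_s$ are values of Blaschke–Potapov products [11]. The random embedding in Section 4.4 is a standard device [3].

**Organization.** Section 2 fixes the model, and Section 3 records the upper bound. Section 4 proves the deterministic and randomized lower bounds. Section 5 applies them to specific problems.

**Notations.** Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The range of $X$ is $\mathcal R(X)$, and its singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The orthogonal projector onto a subspace $V$ is $\mathcal P_V$. For $U\subseteq V$ we write $V\ominus U=V\cap U^\perp$.

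## 2 Preliminaries

### 2.1 Basic facts and definitions

**Conditioning.** A matrix is *$\kappa$-conditioned* if its nonzero singular values lie in $[1/\kappa,1]$.

**Formulations.** A matrix $A$ with $n+N$ columns, $N\ge0$, is a *formulation* of a subspace $V\subseteq\mathbb R^n$ if
$$\ker A=\{(v,Mv):v\in V\}$$
for a linear map $M$ with $\|Mv\|\le\|v\|$. Thus $A$ may use auxiliary variables, which are determined by the original ones and are no larger in norm. The case $N=0$ is $\ker A=V$.

**Volumes.** Let $\operatorname{vol}(y_1,\dots,y_s)$ be the product of the distances from each $y_i$ to the span of its predecessors. We use the standard inequalities
$$\operatorname{vol}(y_1,\dots,y_s)\le\prod_{i\le s}\|y_i\|,\qquad \operatorname{vol}(Xy_1,\dots,Xy_s)\le\operatorname{vol}(y_1,\dots,y_s)\prod_{i\le s}\sigma_i(X).\tag{2}$$

Both of our constructions have the following algebraic form.

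**Lemma 1.** *Let $0<\gamma^2\le1/2$ and $\beta\in[\gamma^2/3,\gamma^2]$, and let $B$ be $\kappa_B$-conditioned. Let $M$ be an isometry, let $K$ be invertible with $\|K\|\le2$ and $\|K^{-1}\|\le2/\gamma^2$, and let $\|\Gamma\|\le2$. Define*
$$A_0(x,z)=(\beta Bx+\Gamma r,\ r),\qquad r=K(z-Mx).$$
*Then $\ker A_0=\{(v,Mv):Bv=0\}$, and $A_0/12$ is $(216\kappa_B/\gamma^2)$-conditioned. If $B$ has full row rank, so does $A_0$.*

*Proof.* We have
$$A_0=\begin{bmatrix}I&\Gamma\\0&I\end{bmatrix}\begin{bmatrix}\beta B&0\\0&K\end{bmatrix}\begin{bmatrix}I&0\\-M&I\end{bmatrix}.$$
The first factor and its inverse have norm at most $3$. The last factor and its inverse have norm at most $2$. The nonzero singular values of the middle factor lie in $[\gamma^2/(3\kappa_B),2]$, so those of $A_0$ lie in $[\gamma^2/(18\kappa_B),12]$. The kernel and the rank are read off the factorization. ∎

### 2.2 Problem classes and algorithm classes

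**Tasks.** A *task* is any collection of instances. An instance consists of a subspace $V\subseteq\mathbb R^n$, a side oracle and a set of correct answers. The side oracle may return gradients of an objective, proximal points, or the whole objective. A budget on its calls may be part of the task. The correct answers depend on the instance, and not on the matrix used to describe $V$.

**Deterministic algorithms.** An algorithm is given $n$, $\kappa$ and the size of a $\kappa$-conditioned formulation $A$ of $V$. It may request exact products $Aq$ and $A^{\mathrm T}\lambda$ at arbitrary vectors, and it may call the side oracle, which here is deterministic. No linear span condition is imposed. We let $\mathcal M_\kappa$ be the least $T$ such that some algorithm using at most $T$ products is correct for all instances and all $\kappa$-conditioned formulations.

The number of auxiliary variables is unrestricted. Some freedom of this kind is necessary, since $n$ products reveal any matrix with $n$ columns. For dimension-free classes it costs only constant factors (Section 5.1).

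**Randomized algorithms.** A *$\delta$-inexact oracle* answers a query $q$ with an error of norm at most $\delta\|q\|$. The error may depend on the queries made so far. A randomized algorithm *solves the task at $(\kappa,\delta)$* if it is correct with probability at least $3/4$ for every instance, every $\kappa$-conditioned formulation and every such oracle. The side oracle may now be stochastic. We let $\mathcal Q$ be the least number of exact products with $\mathcal P_V$ that allows a randomized algorithm to be correct with probability at least $2/3$.

## 3 Upper bound

**Proposition 1.** *For every task and every $\kappa\ge2$, $\mathcal M_\kappa\le3\kappa\mathcal M_2$.*

*Proof.* Let $\pi$ be the Chebyshev polynomial of degree $\lceil\kappa\rceil$ for the interval $[\kappa^{-2},1]$, normalized by $\pi(0)=1$. On this interval,
$$|\pi|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lceil\kappa\rceil}\le2e^{-2}<\frac13.$$
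Hence $B=\frac34(I-\pi(A^{\mathrm T}A))$ is symmetric and $2$-conditioned, and it has the same kernel as $A$. A product with $B$ costs $2\lceil\kappa\rceil\le3\kappa$ products with $A$ and $A^{\mathrm T}$. Run an optimal algorithm for $\mathcal M_2$ on $B$. ∎

## 4 Lower bounds

### 4.1 Deterministic case: Intuition

We are given products with a well-conditioned matrix $B$. We want to present an ill-conditioned formulation of $\ker B$ to an algorithm while rarely using $B$.

A first attempt is to copy $x$ along a path of length $\kappa$ and impose $B$ at the far end. The first product with $B$ then takes about $\kappa$ steps to reach. However, the algorithm can send a new vector down the path at every step, and one product advances all of them. A fixed path delays the first answer but does not limit the rate of the later ones.

We therefore grow the path in response to the queries. Its end is an $n$-dimensional subspace, which we call the *frontier*. A query extends the path in a single direction $v_s\in\mathbb R^n$, so the length of the path is a matrix, roughly $\sum_sv_sv_s^{\mathrm T}$. Its trace is at most $T$. Hence at most $T/\kappa$ orthogonal directions reach length $\kappa$, and only for these must we consult $B$. All other rows of $B$ are attached after the algorithm has stopped.

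The directions $v_s$ need not be orthogonal, and the difficulty is to keep the condition number of order $\kappa$. We do this by damping every link and by measuring length after projecting out the directions for which $B$ has already been consulted.

### 4.2 The construction of the hard instance

Let $B\in\mathbb R^{m\times n}$ be $\kappa_B$-conditioned, and fix $T$ and $0<\gamma^2\le1/2$. Put
$$\rho=\sqrt{1-\gamma^2},\qquad N=2n+2T,\qquad S=B^{\mathrm T}B,\qquad E=\begin{bmatrix}B\\(I-S)^{1/2}\end{bmatrix}.$$
The matrix $E$ is an isometry. We maintain increasing subspaces $Y_s\subseteq\mathbb R^n$ on which $S$ is known, and we set
$$U_s=BY_s\times(I-S)^{1/2}Y_s,\qquad\Pi_s=I-\mathcal P_{U_s}.$$

The matrix $A$ acts on $(x,z)\in\mathbb R^n\times\mathbb R^N$ and is built row by row. To *write a row* is to choose a linear form $a(x,z)$ and a *label* $\ell$, which is a unit vector of $\mathbb R^{m+N}$ orthogonal to all earlier labels. The final matrix is
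$$A(x,z)=\frac1{12}\sum a(x,z)\,\ell.$$
We also maintain a subspace $\mathcal W\subseteq\mathbb R^N$. To *take a fresh vector* is to choose a unit vector orthogonal to $\mathcal W$ and add it to $\mathcal W$. The frontier is the range of an isometry $J_s\in\mathbb R^{N\times n}$, and we write $\xi_s=J_s^{\mathrm T}z$.

**Algorithm 1 (simulator).**

*Initialize.* Let $s=0$, let $J_0$ consist of the first $n$ columns of $I_N$, and let $\mathcal W=\mathcal R(J_0)$. Set $R_0=I_n$, $C_0=0$, $Y_0=\{0\}$ and $\mathcal E_0=\{0\}$. Write the $n$ rows $r^0=\xi_0-\gamma x$.

For a query $A^{\mathrm T}\lambda$, perform steps 1 and 5. For a query $A(x',z')$, perform steps 2–5.

1. If $\lambda$ is not in the span of the labels, take a fresh vector $d$ and write the *dummy row* $\langle d,z\rangle$. Its label is the normalized component of $\lambda$ orthogonal to that span.
2. If $z'\notin\mathcal W$, take as fresh vector $d$ the normalized component of $z'$ orthogonal to $\mathcal W$, and write the dummy row $\langle d,z\rangle$.
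3. *(Push.)* If $J_s^{\mathrm T}z'=0$, go to step 5. Otherwise increase $s$ by one, let $v_s=J_{s-1}^{\mathrm T}z'/\|J_{s-1}^{\mathrm T}z'\|$, and take a fresh vector $e_s$. Write the row
$$r_s=\langle e_s,z\rangle-\rho\langle v_s,\xi_{s-1}\rangle,$$
and set
$$J_s=J_{s-1}+(e_s-J_{s-1}v_s)v_s^{\mathrm T},\qquad R_s=\big(I-(1-\rho)v_sv_s^{\mathrm T}\big)R_{s-1},$$
$$g_s=R_s^{-1}v_s,\qquad w_s=\gamma\,\Pi_{s-1}Eg_s,\qquad C_s=C_{s-1}+w_sw_s^{\mathrm T}.$$
4. *(Payment.)* If $C_s\preceq I$ on $\mathcal E_{s-1}^\perp$, set $Y_s=Y_{s-1}$ and $\mathcal E_s=\mathcal E_{s-1}$, and go to step 5. Otherwise take a unit eigenvector $\zeta\perp\mathcal E_{s-1}$ of $C_s$ with eigenvalue above $1$, and a vector $u$ with $\zeta\in Eu+U_{s-1}$. Request $Su$, and set
$$Y_s=Y_{s-1}+\operatorname{span}\{u\},\qquad\mathcal E_s=\mathcal E_{s-1}+\operatorname{span}\{\zeta\}.$$
If $BY_s\ne BY_{s-1}$, choose $y\in Y_s$ such that $\omega=By$ is a unit vector orthogonal to $BY_{s-1}$, and write the *constraint row*
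$$\gamma\langle\omega,BR_s^{-1}\xi_s\rangle=\gamma\langle Sy,R_s^{-1}\xi_s\rangle.\tag{3}$$
5. Answer the query using the rows written so far.

**Completion.** Suppose that the interaction ends after $p\le T$ pushes. The remaining rows serve only to define $A$, and the simulator does not compute them.

- Extend the vectors $\omega$ to an orthonormal basis of $\mathbb R^m$. For each new $\omega$, write the constraint row $\gamma\langle\omega,BR_p^{-1}\xi_p\rangle$.
- Take $n$ fresh vectors as the columns of $J_\infty$, and write the rows $r^\infty=\gamma J_\infty^{\mathrm T}z-\rho\xi_p$.
- Take fresh vectors and write their dummy rows until $\mathcal W=\mathbb R^N$.

Each query uses at most two fresh vectors, so $N$ is large enough. There are exactly $m$ constraint rows and $N$ other rows.

The update of $J_s$ gives two identities that we use below:
$$\xi_s=\big(I-(1-\rho)v_sv_s^{\mathrm T}\big)\xi_{s-1}+r_sv_s,\tag{4}$$
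$$\|\xi_s\|^2=\|\xi_{s-1}\|^2-\langle v_s,\xi_{s-1}\rangle^2+\langle e_s,z\rangle^2.\tag{5}$$

### 4.3 Deterministic case: Analysis

We first count the payments.

**Lemma 2.** *Algorithm 1 is well defined and uses $B$ only through the products $Su$ in step 4. It requests at most $4\gamma^2T$ of them, and $\|C_p\|\le3$.*

*Proof.* We prove the following invariant by induction on $s$. The space $\mathcal E_s$ is contained in $U_s$. It is spanned by orthonormal eigenvectors of $C_s$, one for each payment, with eigenvalues in $(1,3]$. Moreover, $C_s\preceq I$ on $\mathcal E_s^\perp$.

This is clear for $s=0$. Assume it for $s$. Since $g_j=\rho^{-1}R_{j-1}^{-1}v_j$, we have
$$R_j^{-1}R_j^{-\mathrm T}=R_{j-1}^{-1}\big(I+(\rho^{-2}-1)v_jv_j^{\mathrm T}\big)R_{j-1}^{-\mathrm T}=R_{j-1}^{-1}R_{j-1}^{-\mathrm T}+\gamma^2g_jg_j^{\mathrm T}.$$
Summing over $j\le s$ and using $\Pi_s\Pi_{j-1}=\Pi_s$ gives
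$$\Pi_sER_s^{-1}R_s^{-\mathrm T}E^{\mathrm T}\Pi_s=\Pi_sEE^{\mathrm T}\Pi_s+\Pi_sC_s\Pi_s\preceq2I,$$
where the inequality uses $\mathcal R(\Pi_s)\subseteq\mathcal E_s^\perp$. Therefore
$$\|w_{s+1}\|^2=\frac{\gamma^2}{\rho^2}\|\Pi_sER_s^{-1}v_{s+1}\|^2\le4\gamma^2\le2.\tag{6}$$

The vector $w_{s+1}$ is orthogonal to $\mathcal E_s$, so the eigenpairs in $\mathcal E_s$ are unchanged. On $\mathcal E_s^\perp$, the rank-one update creates at most one eigenvalue above $1$, and this eigenvalue is at most $3$. Its eigenvector $\zeta$ lies in $\mathcal R(C_{s+1})\subseteq\mathcal R(E)+U_s$, so $u$ exists. After the payment we have $Eu\in U_{s+1}$, and hence $\zeta\in U_{s+1}$. This proves the invariant. The number of payments is at most $\operatorname{tr}C_p$, which is at most $4\gamma^2T$ by (6).

Finally, $w_j$, $\zeta$ and $(\omega,0)$ all lie in the current space $\mathcal R(E)+U_s$. This space is spanned by the vectors $Ex$ with $x\in\mathbb R^n$ and $(By,0)$ with $y\in Y_s$. Their inner products are
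$$\langle Ex,Ex'\rangle=\langle x,x'\rangle,\qquad\langle Ex,(By,0)\rangle=\langle x,Sy\rangle,\qquad\langle By,By'\rangle=\langle y,Sy'\rangle.$$
These are known to the simulator, so it can carry out steps 3 and 4 in coordinates without further products. ∎

**Lemma 3.** *Every answer of Algorithm 1 is exact for the completed matrix $A$.*

*Proof.* After step 1, $\lambda$ lies in the span of the labels. Later rows have labels orthogonal to $\lambda$ and do not affect $A^{\mathrm T}\lambda$.

For the other queries, consider $\mathcal D=\mathbb R^n\times(\mathcal W\ominus\mathcal R(J_s))$. This space only grows, since a dummy row adds $d$ and a push adds $J_{s-1}v_s$. Every row written after the initialization involves only the frontier and fresh vectors. It therefore vanishes on all earlier values of $\mathcal D$. After steps 2 and 3 we have $z'\in\mathcal W$ and $J_s^{\mathrm T}z'=0$. Thus $(x',z')\in\mathcal D$, and later rows do not affect $A(x',z')$. ∎

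**Lemma 4.** *Up to an orthogonal transformation of its rows, $12A$ has the form in Lemma 1 with $\beta=\gamma^2$.*

*Proof.* Collect the $N$ rows that are not constraint rows in a vector $r=Kz-(\gamma x,0,\dots,0)$. The dummy variables and dummy rows form a separate orthogonal block of $K$. It suffices to consider $z$ orthogonal to the dummy vectors. For such $z$ we have $Kz=a-\rho b$, where
$$a=\big(\xi_0,\ (\langle e_s,z\rangle)_{s\le p},\ \gamma J_\infty^{\mathrm T}z\big),\qquad b=\big(0,\ (\langle v_s,\xi_{s-1}\rangle)_{s\le p},\ \xi_p\big).$$
Summing (5) gives $\|b\|^2=\|\xi_0\|^2+\s_s\langle e_s,z\rangle^2$, where $\s_s$ is the sum over $s\le p$. This equals $\|z\|^2-\|J_\infty^{\mathrm T}z\|^2$. Hence $\|a\|,\|b\|\le\|z\|$, and
$$\|a\|^2-\rho^2\|b\|^2=\gamma^2\|z\|^2.\tag{7}$$
It follows that $\|Kz\|\le2\|z\|$ and $\|Kz\|\ge\|a\|-\rho\|b\|\ge\gamma^2\|z\|/2$.

Define $Mx=K^{-1}(\gamma x,0,\dots,0)$, so that $r=K(z-Mx)$. For $z=Mx$ we have $a=\rho b+(\gamma x,0,0)$, and the two terms are orthogonal. By (7), $\|z\|=\|x\|$. Thus $M$ is an isometry.

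It remains to treat the constraint rows. By (4),
$$R_s^{-1}\xi_s=\gamma x+r^0+\sum_{j\le s}r_jg_j.$$
Consider the row of a basis vector $\omega$, written with index $s$. For $j\le s$ we have $(\omega,0)\perp U_{j-1}$, and so $\gamma\langle\omega,Bg_j\rangle=\langle(\omega,0),w_j\rangle$. For $s<j\le p$ we have $(\omega,0)\in U_{j-1}$, and so $\langle(\omega,0),w_j\rangle=0$. The row therefore equals
$$\langle\omega,\ \gamma^2Bx+\Gamma r\rangle,\qquad\text{where}\quad\Gamma r=\gamma Br^0+[\,I_m\ \ 0\,]\sum_{j\le p}r_jw_j.$$
The map $\Gamma$ does not depend on $\omega$, and $\|\Gamma\|^2\le\gamma^2+\|C_p\|\le4$ by Lemma 2. The vectors $\omega$ form an orthonormal basis of $\mathbb R^m$, which completes the proof. ∎

Lemmas 1–4 together give the simulation theorem.

**Theorem 1.** *Let $B\in\mathbb R^{m\times n}$ be $\kappa_B$-conditioned, and let $0<\gamma^2\le1/2$. Algorithm 1 answers any $T$ adaptive queries using at most $8\gamma^2T$ products with $B$ and $B^{\mathrm T}$. Its answers are exact for a $(216\kappa_B/\gamma^2)$-conditioned matrix $A$ of size $(m+2n+2T)\times(3n+2T)$ such that*
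$$\ker A=\{(v,Mv):Bv=0\}$$
*for an isometry $M$. If $B$ has full row rank, so does $A$.*

**Theorem 2 (product law).** *For every task and every $\kappa\ge2$,*
$$\frac{\kappa\,\mathcal M_2}{6912}\le\mathcal M_\kappa\le3\kappa\,\mathcal M_2.$$

*Proof.* The upper bound is Proposition 1. For $\kappa<1728$, the lower bound follows from $\mathcal M_\kappa\ge\mathcal M_2$. Let $\kappa\ge1728$, and take an algorithm that solves the task with $T$ products at condition number $\kappa$.

Given a $2$-conditioned formulation $B$ of $V$ in variables $(x,y)$, apply Theorem 1 with $\gamma^2=864/\kappa$. The resulting matrix $A$ acts on $(x,y,z)$ and is $(\kappa/2)$-conditioned. On its kernel, $\|y\|\le\|x\|$ and $\|z\|^2=\|x\|^2+\|y\|^2$. Hence $\|(y,z)\|\le\sqrt3\,\|x\|$, and
$$A'(x,y,z)=A(x/2,y,z)$$
is a $\kappa$-conditioned formulation of $V$.

Run the algorithm on $A'$, answering products with the simulator and forwarding side oracle calls unchanged. At every stage its transcript is that of a valid input. It therefore stops within $T$ products and returns a correct answer. We have used at most $8\gamma^2T=6912\,T/\kappa$ products with $B$ and $B^{\mathrm T}$. ∎

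**Remark 1.** No task has a complexity of order $\sqrt\kappa$ or $\kappa\log\kappa$, and no family of tasks has a complexity of order $\kappa+k$. A logarithmic factor in the accuracy is needed at condition number $\kappa$ exactly when it is needed at condition number $2$.

### 4.4 Randomized case

The matrix of Theorem 1 depends on the queries, so it cannot be used against a randomized algorithm. We now fix the path in advance and attach the constraint through a low-pass filter. We will show that the filtered queries stay close to a subspace of small dimension, whatever the algorithm does.

Let $0<\delta\le1/2$ and $\kappa\ge432k$, where $k=\lceil\log_2(1/\delta)\rceil$. Put
$$\gamma^2=216/\kappa,\qquad\rho=\sqrt{1-\gamma^2},\qquad\alpha=1-k\gamma^2\in[1/2,1),\qquad P=I-\mathcal P_V.$$
We identify a square-summable sequence $(z_i)_{i\ge0}$ in $\mathbb R^n$ with the series $z(t)=\sum_iz_it^i$. Let $Z$ be the backward shift, $(Zz)_i=z_{i+1}$. Define
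$$\psi(t)=\frac{1-\alpha}{1-\alpha t},\qquad\phi(t)=\psi(t)^k=\sum_i\phi_it^i,\qquad\tau(z)=\sum_i\phi_iz_i=\big(\psi(Z)^kz\big)_0.$$
The numbers $\phi_i$ form a probability distribution with mean $k\alpha/(1-\alpha)$.

For a subspace $U\subseteq\mathbb R^n$, let
$$\mathcal K(U)=\operatorname{span}\{(1-\alpha t)^{-j}u:\ u\in U,\ 1\le j\le k\}.$$
This space is invariant under $Z$ and is annihilated by $(\alpha I-Z)^k$. Multiplication by $t$ maps it into $\mathcal K(U)$ plus the constants.

Let $\mathcal H'$ be the sum of $\mathcal K(\mathbb R^n)$ and the vector polynomials of degree at most $T+1$. Let $\mathcal H=(1-\rho t)^{-1}\mathcal H'$, and let $K:\mathcal H\to\mathcal H'$ be multiplication by $1-\rho t$. Both spaces have finite dimension. The space $\mathcal H$ contains $\mathcal K(\mathbb R^n)$ and the polynomials of degree at most $T$, and $K^{\mathrm T}=I-\rho Z$ on these. Define a symmetric operator on $\mathbb R^n\times\mathcal H\times\mathcal H'\times\mathbb R^n$ by
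$$\hat A(x,z,\lambda,\nu)=\big(-\gamma\lambda_0,\ \ K^{\mathrm T}\lambda+\gamma\,\phi(t)P\nu,\ \ Kz-\gamma x,\ \ \gamma P\tau(z)+(I-P)\nu\big).\tag{8}$$

**Lemma 5.** *The operator $\hat A/12$ is $\kappa$-conditioned. Its kernel is $\{(v,Mv,0,0):v\in V\}$ for an isometry $M$.*

*Proof.* Consider $A_0(x,z)=(Kz-\gamma x,\ \gamma P\tau(z))$. We have $\|K\|\le2$ and $\|K^{-1}\|\le(1-\rho)^{-1}\le2/\gamma^2$. The map $Mx=\gamma x/(1-\rho t)$ is an isometry. With $r=K(z-Mx)=Kz-\gamma x$,
$$\gamma P\tau(z)=\gamma^2\phi(\rho)Px+\gamma P\sum_jc_jr_j,\qquad c_j=\sum_{i\ge j}\phi_i\rho^{i-j}\in[0,1].$$
Since $1-\rho\le\gamma^2$, we have $1\ge\phi(\rho)\ge(1+1/k)^{-k}\ge1/3$. Also,
$$\sum_jc_j^2\le\sum_i(i+1)\phi_i\le\frac k{1-\alpha}=\gamma^{-2}.$$
So Lemma 1 applies to $A_0$ with $B=P$, and $\mathcal R(A_0)=\mathcal H'\times V^\perp$. Finally, $\hat A$ is the sum of $\begin{bmatrix}0&A_0^{\mathrm T}\\A_0&0\end{bmatrix}$ and the projector onto $\ker A_0^{\mathrm T}=\{0\}\times V$ in the variables $(\lambda,\nu)$. ∎

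Let $D$ be the dimension of $\mathcal H\times\mathcal H'\times\mathbb R^n$, and let $N\ge192TD/\delta^2$. Draw a uniformly random isometry $O$ from this space into $\mathbb R^N$, and put $\mathcal O=I_n\oplus O$. The hard instance is
$$A=I+\mathcal O(\hat A/12-I)\mathcal O^{\mathrm T}.$$
By Lemma 5, it is a symmetric $\kappa$-conditioned formulation of $V$.

**Algorithm 2 (randomized simulator).** Sample $O$, and set $U=\{0\}$ and $\mathcal S=\mathbb R^n\times\{0\}$. For each query $q$, scaled to unit norm, do the following.

1. Compute $\bar q=(x,z,\lambda,\nu)=\mathcal P_{\mathcal S}\mathcal O^{\mathrm T}q$.
2. *(Payment.)* If $\operatorname{dist}(\tau(z),U)>\delta$, request $P\tau(z)$, and add $\tau(z)$ and $P\tau(z)$ to $U$.
3. Let $a$ be the right-hand side of (8) with $\tau(z)$ replaced by $\mathcal P_U\tau(z)$.
4. Add $a$ to $\mathcal S$, and answer $q+\mathcal O(a/12-\bar q)$.

The space $U$ is invariant under $P$, and $P$ is known on it. The next proof shows that $\nu\in U$, so step 3 needs no further projection.

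**Lemma 6.** *On any $T$ queries, Algorithm 2 requests at most $8k\gamma^2T$ projections.*

*Proof.* For a space $Q$ of vector polynomials, let $Q^+=\{p:Zp\in Q\}$. We claim that there are increasing $Z$-invariant spaces $Q_j$ of polynomials of degree less than $j$, with $\dim Q_j\le j$, such that after $j$ queries every $(x,z,\lambda,\nu)\in\mathcal S$ satisfies
$$z,\lambda\in Q_j^++\mathcal K(U),\qquad\nu\in U.\tag{9}$$

Start with $Q_0=\{0\}$. At the next query write $z=p+z'$ with $p\in Q_j^+$ and $z'\in\mathcal K(U)$, and put $Q_{j+1}=Q_j+\operatorname{span}\{p\}$. This space is $Z$-invariant. Since $Z(Kp)=Zp-\rho p$, we have $Kp\in Q_{j+1}^+$. The constants also lie in $Q_{j+1}^+$, so $Kz-\gamma x\in Q_{j+1}^++\mathcal K(U)$. The same space contains $\lambda-\rho Z\lambda$ and $\phi(t)P\nu$. The last component of $a$ lies in $U$. This proves (9).

Let $Q=Q_T$, after the last query. The restriction $Z_Q$ of $Z$ to $Q$ is a nilpotent contraction. Put $\Theta=(1-\alpha)T$ and
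$$\Psi=\psi(Z_Q),\qquad b(t)=\frac{\alpha-t}{1-\alpha t},\qquad X=b(Z_Q).$$
The operator $b(Z)$ is a contraction, because
$$\|(I-\alpha Z)y\|^2-\|(\alpha I-Z)y\|^2=(1-\alpha^2)(\|y\|^2-\|Zy\|^2)\ge0.$$
So all singular values of $X^{-1}$ are at least $1$. By nilpotency, their product is $\alpha^{-\dim Q}$, which is at most $4^{\Theta}$ since $\alpha\ge1/2$.

Next, for $y=(I-\alpha Z_Q)w$ we have $\langle y,w\rangle\ge(1-\alpha)\|w\|^2$. This says that $\|\Psi y\|^2\le\langle y,\Psi y\rangle$. Summing over an orthonormal basis, and using nilpotency again, gives
$$\|\Psi\|_F^2\le\operatorname{tr}\Psi=(1-\alpha)\dim Q\le\Theta.$$

Suppose that there are $s\ge1$ payments, and let $p_i+z_i'$ be the decomposition of $z$ at the $i$-th one. Just before this payment, $U$ contains $\tau(z_i')$ and $\tau(p_1),\dots,\tau(p_{i-1})$, and it is at distance more than $\delta$ from $\tau(p_i)$. Hence
$$\operatorname{vol}(\tau(p_1),\dots,\tau(p_s))>\delta^s.$$
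Since $b(Z)^kz_i'=0$, the vector $y_i=X^kp_i=b(Z)^k(p_i+z_i')$ has norm at most $1$. Moreover, $\tau(p_i)$ is the constant coefficient of $(\Psi X^{-1})^ky_i$. By (2) and the arithmetic–geometric mean inequality,
$$\delta^s<\Big(\prod_{i\le s}\sigma_i(\Psi)\,\sigma_i(X^{-1})\Big)^k\le\Big((\Theta/s)^{s/2}\,4^{\Theta}\Big)^k.$$
If $s\ge8\Theta$, the right-hand side is at most $2^{-sk}\le\delta^s$, a contradiction. Thus $s<8\Theta=8k\gamma^2T$. ∎

**Theorem 3.** *Let $\kappa\ge1$ and $0<\delta\le1/2$. If a randomized algorithm solves a task at $(\kappa,\delta)$ with $T$ products, then*
$$T\ge\frac{\kappa\,\mathcal Q}{1728\lceil\log_2(1/\delta)\rceil}.$$

*Proof.* If $\kappa<432k$, run the algorithm on the formulation $P$. This gives $\mathcal Q\le T$, which suffices.

Otherwise, run it against Algorithm 2. By Lemma 6, this uses at most $1728kT/\kappa$ projections. The error of an answer is
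$$\big\|(\hat A/12-I)(\mathcal O^{\mathrm T}q-\bar q)+(\hat A\bar q-a)/12\big\|\le2\|\mathcal O^{\mathrm T}q-\bar q\|+\delta/12.$$

Fix the instance and all randomness other than $O$. The query $q$ and the next vector $a$ are determined by the restriction of $\mathcal O$ to the current space $\mathcal S$. By induction, conditionally on this restriction, $\mathcal O$ is a uniformly random isometry from $\mathcal S^\perp$ into $(\mathcal O\mathcal S)^\perp$. Hence $\mathbb E\|\mathcal O^{\mathrm T}q-\bar q\|^2\le D/N$. By Markov's inequality, this norm exceeds $\delta/4$ at some query with probability at most $16TD/(N\delta^2)\le1/12$. The simulator can detect that event, and it stops if the event occurs.

For fixed $O$, consider the oracle that follows Algorithm 2 until this event and is exact from then on. It is a $\delta$-inexact oracle for a valid formulation, so the algorithm is correct against it with probability at least $3/4$. The simulation is therefore correct with probability at least $3/4-1/12=2/3$. ∎

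## 5 Linear equality constrained problems

### 5.1 Strongly convex, convex and non-convex classes

Consider (1) in arbitrary dimension, with $f$ being $L$-smooth, in one of three classes.

- **Strongly convex.** The function $f$ is $\mu$-strongly convex and $\|x^\star\|\le D$. The error is $\|x-x^\star\|$.
- **Convex.** The function $f$ is convex and $\|x^\star\|\le D$. The error is $\max\{f(x)-f^\star,\operatorname{dist}(x,\ker A)\}$.
- **Non-convex.** We have $f(0)-f^\star\le\Delta$. The error is $L\|x-\mathcal P_{\ker A}(x-\nabla f(x)/(2L))\|$.

We set $\mu=0$ in the last two classes.

**Corollary 1.** *Let $\kappa\ge864$. Suppose that a deterministic algorithm reaches error $\epsilon$ on one of these classes, for all $\kappa$-conditioned matrices, with $T$ products and $G$ evaluations of $f$ and its derivatives. Then error $\sqrt2\epsilon$ can be reached for all $2$-conditioned matrices, on the class with parameters $(L,2\mu,D/\sqrt2,\Delta)$, with $3456\,T/\kappa$ products and $G$ evaluations.*

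*Proof.* Given $(f,B)$, apply Theorem 1 with $\gamma^2=432/\kappa$, and use the objective
$$\tilde f(x,z)=f(x)+\frac\mu2\big(\|z\|^2-\|x\|^2\big).\tag{10}$$
It is $L$-smooth, and it is $\mu$-strongly convex in the first two classes. It equals $f(x)$ on $\ker A$, and the solution $(x^\star,Mx^\star)$ has norm $\sqrt2\|x^\star\|$. Return the $x$-part of the output. The first two errors do not increase, since $\operatorname{dist}(x,\ker B)\le\operatorname{dist}((x,z),\ker A)$. The square of the third error is
$$L^2\operatorname{dist}^2(x,\ker B)+\tfrac14\|\mathcal P_{\ker B}\nabla f(x)\|^2,$$
and $\|\mathcal P_{\ker B}g\|=\sqrt2\,\|\mathcal P_{\ker A}(g,0)\|$ for every $g$. ∎

The factor $\kappa$ in all three settings of [19] thus has a single cause, which does not involve the choice of hard function. Formula (10) leaves derivatives of order three and higher unchanged, so the argument also covers classes with higher-order smoothness.

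### 5.2 Several problems with a common constraint matrix

**Corollary 2.** *Let $k\ge1$, $\kappa\ge3$, $\kappa_f\ge4$ and $0<\epsilon\le1/400$. A deterministic algorithm receives explicit quadratics $f_1,\dots,f_k$, each $1$-smooth and $\kappa_f^{-1}$-strongly convex with $\|\nabla f_j(0)\|\le1$. It has products with a $\kappa$-conditioned matrix $A$ of full row rank. To find the minimizer of every $f_j$ on $\ker A$ within distance $\epsilon$, it needs*
$$\Omega\big(k\,\kappa\sqrt{\kappa_f}\log(1/\epsilon)\big)$$
*products in the worst case.*

*Proof.* Let $\mu=2/\kappa_f$. We prove the bound $\Omega(k\mu^{-1/2}\log(1/\epsilon))$ for $3$-conditioned matrices and $\mu$-strongly convex objectives. This settles the case $\kappa<1296$. For larger $\kappa$, apply Theorem 1 with $\gamma^2=648/\kappa$, and add $\frac\mu4(\|z\|^2-\|x\|^2)$ to each objective as in (10).

Suppose that $T$ products suffice, and let $N=k+2T$. We use variables $(z,y)\in\mathbb R^N\times\mathbb R^N$ and the constraint matrix $[G,\,-I]/3$, where $\|G\|\le2$. This matrix is $3$-conditioned and has full row rank. With $c_j$ the $j$-th coordinate vector, let
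$$f_j(z,y)=\tfrac12\|y\|^2+\tfrac\mu2\|z\|^2-\langle c_j,z\rangle.$$

Build $G\in\mathbb R^{N\times N}$ by Algorithm 1 with a $k$-dimensional frontier and labels in $\mathbb R^N$. Omit the variable $x$, the initial rows, step 4 and the factor $1/12$, and use the push rows $\langle e_s,z\rangle-\langle v_s,\xi_{s-1}\rangle$. After the last push $p\le T$, complete the matrix with the $k$ rows $\sqrt\theta\,\xi_p$ and dummy rows, and call it $G_\theta$. As in Lemma 3, the transcript is exact for every $\theta\in(0,1]$. Summing (5) shows that $\|G_\theta\|\le2$.

Let $\alpha\in[1/2,1)$ solve $(1-\alpha)^2=\mu\alpha$, and take $\theta=1-\alpha$. Then $1+\mu+\theta=1/\alpha$, and
$$\min_u\big\{(u-u')^2+(\mu+\theta)u^2\big\}=\theta u'^2,\qquad\text{attained at }u=\alpha u'.$$
Substitute $y=G_\theta z$, and eliminate $\langle e_p,z\rangle,\dots,\langle e_1,z\rangle$ in this order, using (5). Each step replaces the term $\theta\|\xi_s\|^2$ by $\theta\|\xi_{s-1}\|^2$. The minimizer $z$ of the $j$-th problem therefore satisfies
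$$\xi_0=\frac\alpha{1-\alpha}J_0^{\mathrm T}c_j,\qquad\xi_s=\big(I-(1-\alpha)v_sv_s^{\mathrm T}\big)\xi_{s-1}.$$
The product of these $p$ matrices has determinant $\alpha^p$. By (2), one of its $k$ columns has norm at least $\alpha^{T/k}$. For the corresponding $j$ we get $\|\xi_p\|\ge\alpha^{T/k}$.

Let $z'$ be the minimizer of the same problem with $G_1$ in place of $G_\theta$. The two optimality conditions give
$$(G_1^{\mathrm T}G_1+\mu I)(z-z')=\alpha J_p\xi_p,$$
so $\|z-z'\|\ge\alpha^{T/k}/9$. The algorithm returns the same point on both inputs, which forces $\alpha^{T/k}\le18\epsilon$. Since $\log(1/\alpha)\le(1-\alpha)/\sqrt\alpha=\sqrt\mu$, we obtain $T\ge k\mu^{-1/2}\log(1/(18\epsilon))$. ∎

Running the method of [12] separately on each problem attains this order as $\epsilon\to0$. Those $k$ runs can be performed in parallel, so no bound on sequential rounds could yield the factor $k$.

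### 5.3 Matrices defined by a state equation

In control and in PDE-constrained optimization, a map $y=Gx$ is often given implicitly by a system $A(x,y,z)=0$ with a state variable $z$. One may solve the system whenever a product with $G$ is needed, or update all variables at once.

**Corollary 3.** *Suppose that a problem about matrices $G$ with $\|G\|\le1$ requires $T_0$ products with $G$ and $G^{\mathrm T}$ from deterministic algorithms. If the graph of $G$ is given by a $\kappa$-conditioned formulation, $\kappa\ge2$, then the problem requires at least $\kappa T_0/6912$ products.*

*Proof.* The matrix $[G,\,-I]/2$ is a $2$-conditioned formulation of the graph, and a product with it or its transpose costs one product with $G$ or $G^{\mathrm T}$. Hence $\mathcal M_2\ge T_0$, and Theorem 2 applies. ∎

After rescaling, this transfers the lower bounds for bilinear saddle point problems [10] and for matrix games [6] to implicit matrices, without using anything about their proofs.

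### 5.4 The dimension of the feasible set

**Corollary 4.** *Let $0<\epsilon\le1/4$ and $0<\delta\le1/2$. A randomized algorithm that estimates $\dim\ker A$ within relative error $\epsilon$ with probability $3/4$, for all $\kappa$-conditioned $A$, needs $\Omega\big(\kappa/(\epsilon\log(1/\delta))\big)$ products from a $\delta$-inexact oracle.*

*Proof.* Let $r=\lfloor1/(4\epsilon)\rfloor$. The estimate distinguishes subspaces $V\subseteq\mathbb R^{2r+1}$ of dimensions $r$ and $r+1$. By Theorem 3, it suffices to show that this requires $\Omega(r)$ projections when $V$ is uniformly random.

Suppose that $s\le r/2$ projections are used. We may assume that each query $q$ is a unit vector orthogonal to the earlier queries and answers, because $\mathcal P_V$ is known on their span. After $j$ queries, this span almost surely contains $j$ dimensions of $V$ and $j$ dimensions of $V^\perp$. The rest of $V$ is uniformly distributed in its orthogonal complement.

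The next answer is determined by $t=\|\mathcal P_Vq\|^2$ and by the direction of $\mathcal P_Vq-tq$. This direction is uniform and independent of $t$ under both hypotheses. With $a=(r-j)/2$, the two laws of $t$ are $\mathrm{Beta}(a,a+\frac12)$ and $\mathrm{Beta}(a+\frac12,a)$. Writing $\digamma$ for the digamma function, their Kullback–Leibler divergence is
$$\tfrac12\big(\digamma(a+\tfrac12)-\digamma(a)\big)\le\tfrac12\big(\digamma(a+1)-\digamma(a)\big)=\frac1{r-j}\le\frac2r.$$
The divergence between the transcripts is thus at most $2s/r$. Success probability $2/3$ requires total variation distance at least $1/3$, so Pinsker's inequality gives $s\ge r/9$. ∎

For a matrix with $N$ columns, applying the trace estimator of [8] to a squared Chebyshev filter uses $O(\kappa\epsilon^{-1}\log(N/\epsilon))$ exact products. The two bounds agree up to logarithmic factors, although the lower bound is proved only for inexact products.

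## 6 Conclusions

We have shown that the deterministic matrix-vector complexity of every task defined by a feasible subspace is proportional to the condition number of the constraint matrix. Chebyshev preconditioning of an optimal method for condition number $2$ is therefore always optimal up to a universal constant, and lower bounds need only be proved in the well-conditioned case. For randomized algorithms our result is weaker: it assumes inexact products and loses a factor $\log(1/\delta)$. We do not know whether the product law holds for randomized algorithms with exact products.
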